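# One Pair Suffices: A Short Proof of the Asymptotic Optimality of Conformal Nonparametric Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal nonparametric Bayes (CNB) scores each observation by the posterior predictive density of a Dirichlet process mixture. Its main theorem says that these scores approach those of the true model, and that the prediction sets attain the optimal expected length in the limit. We give a short proof that covers the full and split versions together. By symmetry, the expected error in a conformal rank is at most the probability that one pair of scores is wrongly ordered. This removes the uniform approximation of all scores, the bound on the score density and the boundary condition used in the original argument. For standard Gaussian kernels, we also derive score convergence directly from Kullback–Leibler support, without citing a posterior consistency theorem. Two examples show that looser readings of the hypotheses make the theorem false.

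## 1 Introduction

A useful prediction set must be both reliable and short. Conformal prediction (Vovk et al., 2005) provides reliability: from an iid sample and a new feature $X_0$, it builds a set $C_n$ with

$$\mathbb P(Y_0\in C_n)\ge 1-\alpha. \tag{1}$$

The length of $C_n$ depends on the conformity score. The CNB paper (Anonymous) uses the predictive density of a Dirichlet process mixture. Its Theorem 2 asserts that this choice is asymptotically as efficient as knowing the true model.

The proof given there approximates all $n+1$ scores uniformly over all candidate responses. It then compares two empirical distribution functions, counts near-ties with a density bound, and uses a boundary condition to pass to lengths. The first step requires one compact set containing the whole growing sample, which does not exist for unbounded data.

**Contributions:** We show that two scores suffice: that of one observation and that of one random candidate. The resulting proof (Theorem 1) uses only symmetry, the law of large numbers, Markov's inequality and dominated convergence. It allows unbounded data, and it shows that the sets themselves converge.

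Two supplements, neither needed for that proof, examine the hypotheses. Theorem 2 shows that the consistency assumption of the CNB paper can be dropped for standard kernels. Proposition 3 shows why the assumptions must be stated with care.

## 2 Preliminaries

### 2.1 Conformal Inference

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\ge0$, be iid with law $P^*$. The test point has label $0$, so that it does not move with $n$. Let $\mu$ be the law of $X_0$, and let $\nu=\mu\otimes\mathrm{Leb}$. For $z=(x,y)$, we write $p^*(z)=p^*(y|x)$ for the true conditional density, so that $dP^*=p^*d\nu$. Length is denoted by $\mathcal V$.

Fix $\alpha\in(0,1)$ and a Borel set $\mathcal Y\subseteq\mathbb R$ of candidates. A fitted density $q_n$ and a candidate $y$ give the scores $\sigma_0=q_n(X_0,y)$ and $\sigma_i=q_n(Z_i)$ for $1\le i\le n$. The rank and the prediction set are

$$r_n(y)=\frac{1+\sum_{i=1}^n\mathbb 1(\sigma_i\le\sigma_0)}{n+1},\qquad C_n=\{y\in\mathcal Y:r_n(y)>\alpha\}. \tag{2}$$

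When no candidate is named, $y=Y_0$.

### 2.2 Conformal Nonparametric Bayes

Given conditional densities $f_\theta(z)=f(y|x;\theta)$, put $f_P=\int f_\theta\,dP(\theta)$ and let $P\sim\Pi=\mathrm{DP}(a,H)$. The predictive density $p(\cdot\,|\,\text{data})$ is the posterior mean of $f_P$. There are three choices of $q_n$.

- *Full CNB:* $q_n=p(\cdot\,|\,Z_{1:n},(X_0,y))$.
- *Split CNB:* $q_n$ is the predictive density from an independent training sample, whose size tends to infinity at any rate. The calibration sample is $Z_{1:n}$.
- *True model:* $q_n=p^*$, as in the proof in the CNB paper. In this case we write $\sigma_i^*$, $r_n^*$ and $C_n^*$.

In each case $q_n$ is symmetric in $Z_1,\dots,Z_n$.

### 2.3 Related Works

Hoff (2023) proved Bayes optimality of conformal Bayes, and Bhagwat et al. (2025) gave a limit theorem for expected length under model averaging. The optimality of density level sets is a Neyman–Pearson argument; see Sadinle et al. (2019) and Tibshirani et al. (2026). Lei et al. (2013) proved convergence to such sets for kernel density scores. The closest general result is that of Angelopoulos et al. (2024), who treat pretrained scores. For full conformal prediction, Lei et al. (2018) and Caprio (2025) use stability conditions.

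Writing a mean rank as a pair probability is the classical Mann–Whitney device. Hu & Lei (2024) and Bansal et al. (2025) use pair comparisons in conformal two-sample tests, and Hoeffding (1952) uses a related reduction for permutation tests. We apply the device to refitted scores at a random candidate.

Theorem 2 combines three known ideas: the marginal likelihood bound of Schwartz (1965), likelihood-based consistency in convex models (van de Geer, 1993), and Rademacher bounds for convex hulls (Koltchinskii & Panchenko, 2002). Franssen et al. (2024) apply Glivenko–Cantelli arguments to mixture posteriors. Bariletto & Walker (2026) derive Hellinger consistency of Gaussian location mixtures from Kullback–Leibler support. Full conformal prediction also needs the predictive density to converge at the sample points.

### 2.4 Problem Setup

The CNB paper gives its formal assumptions in its Appendix E. Our first two are parts of its A1 and A2.

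**A1.** For every compact $K$, $\sup_K|p(\cdot\,|Z_{1:m})-p^*|\to0$ in probability as $m\to\infty$.

**A2.** The distribution function $F$ of $p^*(Z_1)$ is continuous.

The next two make its remaining hypotheses explicit.

**A3.** Either (a) $p^*>0$ on $\mathbb R^d\times\mathcal Y$, or (b) for each fixed candidate $y\in\mathcal Y$ and compact $K$, $\sup_K|q_n-p^*|\to0$ in probability.

Positivity is among the conditions of Tokdar (2006) that the CNB theorem invokes; see also Wu & Ghosal (2008, condition B4). Alternative (b) is the form in which the CNB proof uses A1 to obtain its equation 25. For split CNB, (b) follows from A1.

**A4.** Either (a) $\mathcal Y$ is bounded, or (b) the kernels are normal densities in $y$ and

$$f(y|x;\theta)\le A\,e^{-b(|y|-h(x))_+} \tag{3}$$

for constants $A,b>0$ and a function $h\ge0$ with $\mathbb E\,h(X_0)^2<\infty$.

This is our formal version of that paper's compact-support or light-tail condition. For compactly supported predictive densities, take $\mathcal Y$ to be their common support. The original proof treats only case (a), since it places all candidates in a compact set. All kernels proposed in the CNB paper are normal, and (3) gives their predictive densities light tails uniformly in the data.

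## 3 Theoretical Results

Since $F(0)=0$, A2 implies that $t=\max\{u:F(u)=\alpha\}$ is positive. Define

$$C_\infty=\{y\in\mathcal Y:p^*(y|X_0)>t\}=\{y\in\mathcal Y:F(p^*(y|X_0))>\alpha\}.$$

This set has length at most $1/t$.

**Theorem 1 (Asymptotic optimality of CNB)** *Under A1–A4, the following hold for both full and split CNB.*

*(i) For each $i\ge0$, $\sigma_i\to\sigma_i^*$ in probability. If A1 holds almost surely, so does this convergence.*

*(ii) $\mathbb E\,\mathcal V(C_n\triangle C_\infty)\to0$ and $\mathbb E\,\mathcal V(C_n^*\triangle C_\infty)\to0$. In particular,*

$$|\mathbb E\,\mathcal V(C_n)-\mathbb E\,\mathcal V(C_n^*)|\to0 .$$

*(iii) If $Y_0\in\mathcal Y$ almost surely, every prediction set satisfying (1) has expected length at least $\mathbb E\,\mathcal V(C_\infty)$.*

This contains the conclusions of Theorem 2 of the CNB paper. For almost sure convergence, that paper refers to unspecified further conditions in Ghosal et al. (1999). We read these as conditions under which A1 holds almost surely.

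The proof uses no property of the Dirichlet process. If the true Bayesian model is instead a nondegenerate prior satisfying the same assumptions, apply the theorem to both priors and use the triangle inequality.

Although A1 is a hypothesis of the original theorem, it is a strong one. The next result replaces it by conditions on the model.

**Theorem 2 (Score convergence from Kullback–Leibler support)** *Assume the following.*

*K1. $\Pi\{P:\int\log(p^*/f_P)\,dP^*<\epsilon\}>0$ for all $\epsilon>0$, and $\int|\log p^*|\,dP^*<\infty$.*

*K2. The sets $\{z:f_\theta(z)>s\}$ form a VC class, and $\int\exp(c\|f_\theta\|_\infty^2)\,dH(\theta)<\infty$ for some $c>0$.*

*Then $\sigma_i\to\sigma_i^*$ in probability for full and split CNB. Hence Theorem 1(ii) holds under A2, A3(a) and A4, without A1.*

*If, in addition to K1 and K2, the kernels are equicontinuous and $p^*$ is continuous, then almost surely $p(\cdot\,|Z_{1:n})\to p^*$ uniformly on compact subsets of $\operatorname{supp}\nu$. The scores then converge almost surely.*

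K2 holds for the kernels $\mathcal N(\beta^\top\psi(x),\tau^2)$, where $\psi$ is a fixed finite-dimensional feature map, $\tau^2$ is inverse gamma, and $\beta$ has any prior. Indeed, each superlevel set is an intersection of two half-spaces in $(\psi(x),y)$, and $\|f_\theta\|_\infty^2=1/(2\pi\tau^2)$ has a gamma law. This includes the linear and polynomial kernels of the CNB paper, and the conditional kernels of its joint Gaussian model.

Kullback–Leibler support and an informal reading of "light tails" would not be enough on their own.

**Proposition 3 (Limits of the statement)** *Consider full CNB without covariates, with $p^*$ standard normal and $\mathcal Y=\mathbb R$. Each of the following occurs for some Dirichlet process mixture of normals satisfying K1 and A2.*

*(i) Every score is almost surely infinite.*

*(ii) A1 holds and every predictive density has sub-Gaussian tails, yet $\mathbb E\,\mathcal V(C_n)=\infty$ for all $n$.*

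## 4 Discussion

Expected length averages over candidates, and a rank averages over observations. One random candidate and one observation therefore control the limit, and no uniform approximation of the scores is needed.

Proposition 3(ii) shows that unbounded candidate sets require more than light tails for each dataset separately. We do not claim that (3) is the weakest sufficient condition. Inverse gamma variances give polynomial predictive tails, which fall outside the light-tail hypothesis. For these priors, we prove convergence of lengths only on bounded candidate sets.

## References

A. N. Angelopoulos, R. F. Barber, and S. Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

Anonymous. CNB: A Bayesian nonparametric approach to optimal conformal prediction. Manuscript under double-blind review.

V. Bansal, T. Chen, and J. G. Scott. Conformal C2ST: Turning weak classifiers into strong two-sample tests. arXiv:2507.17026, 2025.

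N. Bariletto and S. G. Walker. Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389, 2026.

P. Bhagwat, L. Kong, and B. Jiang. CBMA: Improving conformal prediction through Bayesian model averaging. *ICLR*, 2025.

D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1, 1973.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

M. Caprio. A category-theoretic analysis of conformal prediction. arXiv:2507.04441, 2025.

S. Franssen, J. Nguyen, and A. van der Vaart. The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219, 2024.

S. Ghosal, J. K. Ghosh, and R. V. Ramamoorthi. Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.*, 27, 1999.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 23, 1952.

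P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29, 2023.

X. Hu and J. Lei. A two-sample conditional distribution test using conformal prediction and weighted rank sum. *JASA*, 119, 2024.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.*, 30, 2002.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Lei, J. Robins, and L. Wasserman. Distribution-free prediction sets. *JASA*, 108, 2013.

J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *JASA*, 113, 2018.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 114, 2019.

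L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, 4, 1965.

R. J. Tibshirani, R. F. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.

S. T. Tokdar. Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā*, 68, 2006.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, 21, 1993.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Y. Wu and S. Ghosal. Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.*, 2, 2008.

## A Proof of the Main Result

**Proof of Theorem 1:**

*Scores.* For compact $K$,

$$\mathbb P(|\sigma_i-\sigma_i^*|>\epsilon)\le\mathbb P(Z_i\notin K)+\mathbb P\big(\sup\nolimits_K|q_n-p^*|>\epsilon\big). \tag{4}$$

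Let $n\to\infty$ and then enlarge $K$. If A1 holds almost surely, it holds simultaneously on all cubes $[-j,j]^{d+1}$, and one of these contains $Z_i$. This proves (i).

*One candidate.* Fix a bounded Borel set $I\subseteq\mathcal Y$ of positive length. Take the candidate to be an independent uniform point $U$ of $I$. The scores still converge in probability. Under A3(a), this is because replacing $Y_0$ by $U$ is an absolutely continuous change of law that does not depend on $n$. Under A3(b), apply (4) with $U$ in place of $Y_0$ and use bounded convergence over $U$.

*One pair.* By symmetry in $Z_1,\dots,Z_n$,

$$\mathbb E|r_n(U)-r_n^*(U)|\le\mathbb P\big(\mathbb 1(\sigma_1\le\sigma_0)\ne\mathbb 1(\sigma_1^*\le\sigma_0^*)\big). \tag{5}$$

The right side tends to zero, because $(\sigma_0,\sigma_1)\to(\sigma_0^*,\sigma_1^*)$ in probability and $\sigma_0^*\ne\sigma_1^*$ almost surely by independence and A2. The law of large numbers gives $r_n^*(U)\to F(\sigma_0^*)$. Hence $r_n(U)\to F(\sigma_0^*)$ in probability.

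This limit almost surely differs from $\alpha$. Indeed, the set $\{z:F(p^*(z))=\alpha\}$ is $P^*$-null because $F(p^*(Z_1))$ is uniform. It is then $\nu$-null because $p^*>0$ on it. Therefore

$$\mathbb E\,\mathcal V\big((C_n\triangle C_\infty)\cap I\big)=\mathcal V(I)\,\mathbb P(U\in C_n\triangle C_\infty)\to0, \tag{6}$$

and the same holds for $C_n^*$. Taking $I=\mathcal Y$ proves (ii) under A4(a), the case treated by the original proof.

*Light tails.* Assume A4(b), and let $c_1,c_2$ denote constants. Splitting the integral at $|y|=2h(x)$ shows that any density obeying (3) has second moment at most $c_1(1+h(x)^2)$. A normal density obeying (3) also has variance at least $1/(2\pi A^2)$. Substituting these bounds into the normal density gives

$$e^{-c_2(1+y^2+h(x)^2)}\le f_\theta(x,y)\le Ae^{-b(|y|-h(x))_+}.$$

Both bounds pass to the mixtures $q_n$. By score convergence, they pass to $p^*$ at $\nu$-almost every point where $p^*>0$. In particular, $\mathbb E Y_1^2<\infty$. For a candidate $y$, the event $\sigma_1\le\sigma_0$ now forces $|y|\le W$, where

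$$W=h(X_0)+b^{-1}\big[\log A+c_2(1+Y_1^2+h(X_1)^2)\big]$$

is integrable.

If $n\ge2/\alpha$ and $y\in C_n$, at least $\alpha n/2$ of the indicators in (2) equal one. Markov's inequality gives $\mathbb P(y\in C_n)\le(2/\alpha)\,\mathbb P(\sigma_1\le\sigma_0)$. Integrating over $|y|>M$,

$$\mathbb E\,\mathcal V(C_n\setminus[-M,M])\le(4/\alpha)\,\mathbb E(W-M)_+ .$$

The same bound holds for $C_n^*$, and $\mathcal V(C_\infty)\le1/t$. Apply (6) with $I=\mathcal Y\cap[-M,M]$ and let $M\to\infty$. This completes (ii).

*Optimality.* For any prediction set $C\subseteq\mathcal Y$, we have $(\mathbb 1_C-\mathbb 1_{C_\infty})(t-p^*(\cdot|X_0))\ge0$ on $\mathcal Y$. If $C$ satisfies (1), integration gives

$$t\,\big[\mathbb E\,\mathcal V(C)-\mathbb E\,\mathcal V(C_\infty)\big]\ge\mathbb P(Y_0\in C)-(1-\alpha)\ge0 .$$

This proves (iii). ∎

## B Proofs of the Supplementary Results

Write $\mathbb P_ng=n^{-1}\sum_{i=1}^ng(Z_i)$ and $P^*g=\int g\,dP^*$. Let $\xi_i$ be independent uniform signs. We use three standard inequalities, with the usual measurability conventions for suprema.

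(E1) For a VC class $\mathcal A$, we have $\mathbb E\sup_{S\in\mathcal A}|\sum_{i=1}^n\xi_i\mathbb 1_S(Z_i)|\le c_0\sqrt n$, where $c_0$ depends only on the VC dimension (Boucheron et al., 2005, Section 3).

(E2) If $\Phi(\cdot,z)$ is 1-Lipschitz and $\Phi(0,z)=0$, then for any uniformly bounded class of functions $g$,

$$\mathbb E\sup_g\big|(\mathbb P_n-P^*)\Phi(g(\cdot),\cdot)\big|\le\frac4n\,\mathbb E\sup_g\Big|\sum_{i=1}^n\xi_ig(Z_i)\Big|.$$

This is symmetrization followed by contraction (Ledoux & Talagrand, 1991, Theorem 4.12).

(E3) Suppose that changing one of $n$ independent arguments changes a function by at most $\gamma$. Then the function exceeds its mean by $\eta$ with probability at most $e^{-2\eta^2/(n\gamma^2)}$ (McDiarmid, 1989).

**Proof of Theorem 2:**

Put $L_n(P)=\prod_{i=1}^n(f_P/p^*)(Z_i)$ and $D_n=\int L_n\,d\Pi$. Let $E_n$ denote posterior expectation given $Z_{1:n}$. Set $G_n=E_nP$ and $p_n=\int f_\theta\,dG_n=p(\cdot\,|Z_{1:n})$. Limits of random quantities in this proof hold almost surely.

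*The predictive density fits the sample.* Apply Jensen's inequality to $\Pi$ conditioned on the neighborhood in K1. The strong law then gives $\liminf n^{-1}\log D_n\ge-\epsilon$ for every $\epsilon>0$. Two more uses of Jensen's inequality give

$$n\,\mathbb P_n\log(p_n/p^*)\ge E_n\log L_n\ge-\log E_n(1/L_n)\ge\log D_n\ge-o(n). \tag{7}$$

*It does not overfit.* Let $B_n=\int\|f_\theta\|_\infty\,dG_n$. Since $\mathbb EL_n(P)\le1$ and the prior mean of $P$ is $H$, Jensen's inequality gives

$$\mathbb E\big[D_ne^{cB_n^2}\big]\le\int e^{c\|f_\theta\|_\infty^2}\,dH<\infty .$$

By Markov's inequality and the Borel–Cantelli lemma, $D_ne^{cB_n^2}\le n^2$ eventually. Thus $B_n=o(\sqrt n)$.

Fix $\delta>0$, and consider all mixtures $g=\int f_\theta\,dG$ with $\int\|f_\theta\|_\infty\,dG\le\delta\sqrt n$. This class eventually contains $p_n$. Since $f_\theta=\int_0^{\|f_\theta\|_\infty}\mathbb 1(f_\theta>s)\,ds$, (E1) bounds the right side of (E2) for this class by $4c_0\delta$.

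Suppose also that $|\Phi(u,z)|\le1+\log(1+u)$ for $u\ge0$. Then (E3) applies to the supremum on the left of (E2) with $\gamma=O(n^{-1}\log n)$, and the resulting probabilities are summable. As $\delta$ is arbitrary,

$$(\mathbb P_n-P^*)\,\Phi(p_n(\cdot),\cdot)\to0 . \tag{8}$$

*It therefore converges.* For $0<\epsilon\le1$, put

$$R=\frac{p_n+\epsilon}{p^*+\epsilon},\qquad\kappa_\epsilon=P^*\log(1+\epsilon/p^*).$$

By K1 and dominated convergence, $\kappa_\epsilon\to0$ as $\epsilon\to0$. By (7) and the strong law, $\mathbb P_n\log R\ge-\kappa_\epsilon-o(1)$. Apply (8) with $\Phi=\epsilon\log(1+u/\epsilon)$, and apply the strong law to $\log(1+p^*/\epsilon)$. This gives the same lower bound for $P^*\log R$. Also,

$$P^*R\le1+P^*\frac{\epsilon}{p^*+\epsilon}\le1+\kappa_\epsilon .$$

Hence $\limsup P^*(R-1-\log R)\le2\kappa_\epsilon$.

Let $e_n=\min(|p_n-p^*|,1)$ and $0<\eta<1$. We have $|p_n-p^*|\le|R-1|(p^*+1)$. The nonnegative function $R-1-\log R$ is at least $\eta-\log(1+\eta)$ where $|R-1|>\eta$. Therefore

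$$\limsup P^*e_n\le P^*\min\{\eta(p^*+1),1\}+\frac{2\kappa_\epsilon}{\eta-\log(1+\eta)}.$$

Letting $\epsilon\to0$ and then $\eta\to0$ shows that $P^*e_n\to0$. Now (8), with $\Phi=\min(|u-p^*(z)|,1)-\min(p^*(z),1)$, and the strong law give $\mathbb P_ne_n\to0$.

By bounded convergence and symmetry,

$$\mathbb E\,e_n(Z_0)=\mathbb E\,P^*e_n\to0,\qquad\mathbb E\,e_n(Z_1)=\mathbb E\,\mathbb P_ne_n\to0 .$$

The first limit is score convergence for split CNB. The second, at sample size $n+1$, is score convergence for full CNB. Under A3(a), the proof of Theorem 1(ii) uses A1 only through these limits.

Finally, $\int|p_n-p^*|\,d\nu=2P^*(1-p_n/p^*)_+\to0$. Under the additional continuity assumptions, the functions $p_n-p^*$ are equicontinuous. Every ball centered in $\operatorname{supp}\nu$ has positive $\nu$-measure. The functions therefore tend to zero pointwise on $\operatorname{supp}\nu$, and hence uniformly on its compact subsets. ∎

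**Proof of Proposition 3:**

Let $\varphi$ be the standard normal density. In both examples below, the set $O=\{\theta:\mathrm{KL}(\varphi\|f_\theta)<\epsilon\}$ has positive $H$-measure for every $\epsilon>0$. Convexity gives $\mathrm{KL}(\varphi\|f_P)\le\epsilon-\log P(O)$, and $P(O)$ is arbitrarily close to one with positive prior probability. Thus K1 holds. A2 holds because $\varphi(Y_1)$ has no atoms.

Let $m$ denote the joint marginal density under the prior, so that $\sigma_0=m(Y_{1:n},y,y)/m(Y_{1:n},y)$. By the Pólya urn (Blackwell & MacQueen, 1973), the next latent parameter given $\theta_{1:n}$ has law $(aH+\sum_j\delta_{\theta_j})/(a+n)$. Keeping only the event that both copies of $y$ share one fresh parameter gives

$$(a+n)\,m(Y_{1:n},y,y)\ge\frac{a\,m(Y_{1:n})}{a+n+1}\int f_\theta(y)^2\,dH . \tag{9}$$

(i) Use the kernels $\mathcal N(\beta,\tau^2)$, with $\beta\sim\mathcal N(0,1)$ and $\tau\sim\mathrm{Exp}(1)$ independent under $H$. The average of $f_\theta(y)^2$ over $\beta$ is of order $1/\tau$ as $\tau\to0$, so the integral in (9) diverges. The marginal densities of the observed samples are almost surely positive and finite. Hence $\sigma_0=\infty$, and by symmetry every score is infinite.

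(ii) Use the kernels $\varphi(y-\theta)$. Let $H$ put mass $w_\theta\propto e^{-\theta^2/16}$ on each $\theta\in\{0,2,4,8,\dots\}$. The last part of Theorem 2 gives A1. Since $\varphi\le1$, every predictive density is at most $(\varphi*H)/m(\text{data})$, and so has sub-Gaussian tails.

Put $s_n=\varphi(1)^2/(2(a+n+1))$, and choose $L>0$ with $\varphi(L)<s_n$. With positive probability, $Y_1,\dots,Y_n\le-L$. Fix such a sample. Then $\sigma_i\le\varphi(L)$ for all $i\ge1$ and all candidates.

For $y\ge0$, we have $\varphi(y-\theta)\varphi(Y_j-\theta)\le e^{-y^2/4}$. The urn therefore gives

$$(a+n)\,m(Y_{1:n},y)\le a\,m(Y_{1:n})\,(\varphi*H)(y)+ne^{-y^2/4}.$$

Let $|y-\theta|\le1$ for a large atom $\theta$. Then $(\varphi*H)(y)\le w_\theta+\varphi(\theta/2-1)$, and both $\varphi(\theta/2-1)$ and $e^{-y^2/4}$ are $o(w_\theta)$. The integral in (9) is at least $w_\theta\varphi(1)^2$.

For all sufficiently large atoms $\theta$, it follows that $\sigma_0\ge s_n$, and so $r_n(y)=1$. Thus, with positive probability, $C_n$ contains infinitely many disjoint intervals of length two. ∎
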